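\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gr}{\operatorname{Gr}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asT}{Assumption T}
\newtheorem*{asWC}{Assumption WC}
\newtheorem*{asHT}{Assumption HT}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{A short proof of the Feinberg--Huang reductions of\\
weakly continuous MDPs to discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of two theorems of Feinberg and Huang that
reduce undiscounted Markov decision processes (MDPs) to discounted ones. The
models have Borel state and action spaces, compact action sets that vary
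continuously, weakly continuous transition kernels, and nonnegative lower
semicontinuous costs. For total costs, the stationary policies are assumed to
be uniformly transient with respect to a continuous weight whose one-step
integral is continuous. For average costs, the mean times to reach an isolated
state are assumed to be uniformly bounded. The proof compares semicontinuous
envelopes of a value function with the value of a single stationary policy. It
uses no value iteration, no contraction estimate, and no earlier optimality
theorem for MDPs.
\end{abstract}

\section{Introduction}

An undiscounted Markov decision process (MDP) can sometimes be turned into a
discounted one by rescaling its costs and transition kernel with a function
$\mu$ of the state. If the kernel is only weakly continuous, then $\mu$ should
be continuous, so that the rescaling preserves this property. Finding such a
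function is the main step of the reduction. This note shows that a short
comparison argument provides it.

For total costs, the rescaling goes back to Hoffman and Veinott \cite{V}, who
treated finite transient models. Transient models with Borel state spaces were
studied by Pliska \cite{P}. For average costs, Ross \cite{R} gave a reduction
when some state is always reached in one step with probability bounded away
from zero. Akian and Gaubert \cite{AG} replaced this condition, in finite
models, by a bound on mean hitting times. Feinberg and Huang developed both
reductions for setwise continuous kernels in \cite{FH19} and for weakly
continuous kernels in \cite{FH18}.

The main results of \cite{FH18} are its Theorems~2 and~6; we use the numbering
of the arXiv version. There, $\mu$ is constructed by value iteration. The
iterates are bounded by the argument of \cite[Proposition~1]{FH19}, which is a
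double induction involving nearly maximizing policies. Their limit is shown to
be continuous by a contraction estimate, a Cauchy estimate, and the
completeness of a weighted function space. The optimality statements are then
taken from \cite[Theorem~2]{FKZ}. The recent theory in \cite{PSY} also rests
on contractions, and its long-run discount condition is a bound over
nonstationary policies. In the present setting, only a bound over stationary
policies is given.

We prove both theorems, under their original hypotheses, by replacing all of
these steps with one argument. The function $\mu$ is defined as the supremum
of the weighted lifetimes of the stationary policies, so the required bound on
it is the hypothesis itself. One measurable selection gives a policy whose
weighted lifetime lies above the upper semicontinuous envelope of $\mu$ and
below the lower one. Hence $\mu$ is continuous. The same comparison, applied
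to the lower envelope of the optimal cost, gives the optimality equation and
a stationary optimal policy, even if the optimal cost is infinite at some
states. Beyond basic measure theory and topology, the only result used without
proof is a textbook selection theorem, which is stated in the Appendix.

The ingredients have precedents. Proving continuity by comparing envelopes is
familiar from viscosity solutions and Perron's method \cite{I,BaS}, and
envelopes are used in \cite{BT} to avoid proving that a value function is
measurable. Iterating an inequality along a nearly maximizing stationary
policy is the idea behind \cite[Proposition~1]{FH19}. The closest argument
known to us is that of Vega-Amaya and Luque-V\'asquez \cite[Lemma~4.1]{VL},
who improve a policy by minimizing against the lower envelope of its cost.
They assume that a continuous Lyapunov function is given, and they repeat the
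improvement to obtain a convergent algorithm. Here the step is applied once,
to the envelope of the optimal value, and it produces the Lyapunov function.

Section~\ref{sec:model} fixes the notation. Sections~\ref{sec:total}
and~\ref{sec:average} treat total and average costs, respectively. The
Appendix contains two standard lemmas on semicontinuity. The inventory
application in \cite{FH18} is not revisited.

\section{Model description}\label{sec:model}

Let the \emph{state space} $\X$ and the \emph{action space} $\A$ be Borel
subsets of Polish spaces. Each state $x$ has a nonempty set
$A(x)\subseteq\A$ of available actions. The set
$\Gr(A):=\{(x,a): x\in\X,\ a\in A(x)\}$ is Borel and contains the graph of a
Borel map from $\X$ to $\A$. The \emph{one-step cost}
$c:\Gr(A)\to[0,\infty)$ is Borel. The \emph{transition kernel} $q$ assigns to
each $(x,a)\in\Gr(A)$ a finite measure $q(\cdot|x,a)$ on $\X$, and
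$q(B|\cdot)$ is Borel for each Borel set $B$. The masses
$\alpha(x,a):=q(\X|x,a)$ are bounded, but may exceed one. We write
\[
  Qu(x,a):=\int_\X u(y)\,q(dy|x,a).
\]

\subsection{Objective functions}

A \emph{policy} $\pi$ draws the action at epoch $n$ from a distribution
$\pi_n(\cdot|h_n)$ on $A(x_n)$ that is Borel in the history
$h_n=x_0a_0\cdots x_n$. A \emph{stationary policy} is a Borel map $\phi$ with
$\phi(x)\in A(x)$ for all $x$. The two classes are denoted by $\Pi$ and $\F$.
Write $q=\alpha p$, where $p$ is a probability kernel, and let $\E_x^\pi$ be
the expectation for the process generated by $p$ and $\pi$ from the state $x$.
The \emph{total cost} and its optimal value are
\[
  v^\pi(x):=\E_x^\pi\sum_{n=0}^\infty
  \Big(\prod_{k<n}\alpha(x_k,a_k)\Big)c(x_n,a_n),
  \qquad v(x):=\inf_{\pi\in\Pi}v^\pi(x).
\]
Both may be infinite. Thus $\alpha$ acts as a discount factor, as in
\cite[Remark~1]{FH19}. (The formula printed in \cite{FH18} has
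$\alpha(x_n,a_n)$ in place of the product, but the arguments there use the
definition above.) A policy is \emph{total-cost optimal} if $v^\pi=v$. When
$\alpha$ is a constant $\beta<1$, the total cost is the usual discounted cost,
and such a policy is called \emph{$\beta$-optimal}.

The \emph{average cost} is needed only when $\alpha\equiv1$. It is
\[
  w^\pi(x):=\limsup_{N\to\infty}\frac1N\,\E_x^\pi\sum_{n<N}c(x_n,a_n),
\]
and a policy is \emph{average-cost optimal} if it minimizes $w^\pi(x)$ over
$\Pi$ for every $x$.

\section{Total costs}\label{sec:total}

For $\phi\in\F$ and a Borel function $f:\X\to[0,\infty]$, put
\[
  c_\phi(x):=c(x,\phi(x)),\qquad Q_\phi f(x):=Qf(x,\phi(x)),\qquad
  G_\phi f:=\sum_{n=0}^\infty Q_\phi^nf .
\]
Then $G_\phi f=f+Q_\phi G_\phi f$ and $v^\phi=G_\phi c_\phi$. We abbreviate
lower and upper semicontinuous to lsc and usc. The following assumptions are
those of \cite{FH18}.

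\begin{asT}
For some continuous $V:\X\to[1,\infty)$ and some $K<\infty$, the inequality
$G_\phi V\le KV$ holds for every $\phi\in\F$.
\end{asT}

\begin{asWC}\leavevmode
\begin{enumerate}[(i)]
\item Each $A(x)$ is compact, and for each open $O\subseteq\A$ the sets
  $\{x:A(x)\subseteq O\}$ and $\{x:A(x)\cap O\ne\emptyset\}$ are open.
\item $q$ is weakly continuous, that is, $Qf$ is continuous on $\Gr(A)$ for
  each bounded continuous $f$.
\item $c$ is lsc on $\Gr(A)$.
\end{enumerate}
\end{asWC}

Assumption T makes $QV$ finite, because a stationary policy can be changed at
a single state to take any available action.

The proofs use two elementary observations. First, for Borel functions
$f,u:\X\to[0,\infty]$ and $\phi\in\F$,
\begin{align}
  u\ge f+Q_\phi u\quad&\Longrightarrow\quad u\ge G_\phi f,\label{eq:super}\\
  u\le f+Q_\phi u\ \text{ and }\ Q_\phi^nu\to0\text{ pointwise}
  \quad&\Longrightarrow\quad u\le G_\phi f.\label{eq:sub}
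\end{align}
Indeed, repeated substitution compares $u$ with
$\sum_{k<n}Q_\phi^kf+Q_\phi^nu$, and one lets $n\to\infty$. Second, every
function $u:\X\to[0,\infty]$, measurable or not, has a greatest lsc minorant
$u_*$ and a least usc majorant $u^*$. This is because suprema of lsc functions
are lsc and infima of usc functions are usc. These \emph{envelopes} are
semicontinuous, and therefore Borel.

\begin{prp}\label{prp:mu}
Let Assumptions T and WC(i,ii) hold, and let $QV$ be continuous on $\Gr(A)$.
Then $\mu:=\sup_{\phi\in\F}G_\phi V$ is continuous, and
\begin{equation}\label{eq:mu}
  V\le\mu\le KV,\qquad
  \mu(x)\ge V(x)+Q\mu(x,a)\quad\text{for all }(x,a)\in\Gr(A).
\end{equation}
\end{prp}

\begin{proof}
Assumption T and the continuity of $V$ give
$V\le\mu_*\le\mu\le\mu^*\le KV$. Put
\[
  Uu(x):=V(x)+\sup_{a\in A(x)}Qu(x,a).
\]
By Lemma~\ref{lem:int} in the Appendix, $-Q\mu^*$ and $Q\mu_*$ are lsc. By
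Lemma~\ref{lem:sel}, therefore, $U\mu^*$ is usc, $U\mu_*$ is lsc, and
$U\mu^*=V+Q_\psi\mu^*$ for some $\psi\in\F$.

Every $\phi\in\F$ satisfies $G_\phi V=V+Q_\phi G_\phi V\le U\mu^*$. So
$U\mu^*$ is a usc majorant of $\mu$, and
\[
  \mu^*\le U\mu^*=V+Q_\psi\mu^*.
\]
The series $G_\psi V$ converges, so $Q_\psi^n\mu^*\le KQ_\psi^nV\to0$. Now
\eqref{eq:sub} gives $\mu^*\le G_\psi V\le\mu$. Hence $\mu=\mu^*=G_\psi V$ and
$U\mu=V+Q_\psi G_\psi V=\mu$, which proves \eqref{eq:mu}.

Since $U\mu_*\le U\mu=\mu$, the function $U\mu_*$ is an lsc minorant of $\mu$,
and
\[
  \mu_*\ge U\mu_*\ge V+Q_\psi\mu_*.
\]
Now \eqref{eq:super} gives $\mu_*\ge G_\psi V=\mu$. Hence $\mu_*=\mu=\mu^*$,
and $\mu$ is continuous.
\end{proof}

\begin{remark}
Continuity of $QV$ is a hypothesis of \cite[Theorem~2]{FH18}, so nothing is
lost by assuming it here. It is absent from the statement of
\cite[Proposition~1]{FH18}, but it cannot be dropped. To see this, let
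$\X=\{-1,0\}\cup\{1/n,\,n: n=2,3,\dots\}\subset\mathbb{R}$, with one action
and $V(x)=\max\{1,x\}$. Let $q(\cdot|{-1})=\delta_0$ and
$q(\cdot|1/n)=\delta_n/n$, and let $q$ vanish at the other states. Then
WC(i,ii) hold, and T holds with $K=2$. A continuous function satisfying
\eqref{eq:mu} would have $\mu(1/n)\ge2$, hence $\mu(0)\ge2$, and hence
$\mu(-1)\ge3>KV(-1)$.
\end{remark}

The next statement belongs to the classical theory of nonnegative costs; see
\cite{St,Sch} and \cite[Theorem~2]{FKZ}. The argument just given also proves
it directly.

\begin{prp}\label{prp:opt}
Let Assumption WC hold. Then $v$ is lsc,
\begin{equation}\label{eq:oe}
  v(x)=\min_{a\in A(x)}\big[c(x,a)+Qv(x,a)\big],\qquad x\in\X,
\end{equation}
and some stationary policy is total-cost optimal. A policy $\phi\in\F$ is
total-cost optimal if and only if $v=c_\phi+Q_\phi v$.
\end{prp}

\begin{proof}
Put $Tu(x):=\inf_{a\in A(x)}[c(x,a)+Qu(x,a)]$. By Lemmas~\ref{lem:int}(i)
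and~\ref{lem:sel}(i), $Tv_*$ is lsc and equals $c_\psi+Q_\psi v_*$ for some
$\psi\in\F$.

For $\pi\in\Pi$ and $(x,a)\in\Gr(A)$, define the policy $\pi^{x,a}$ by
$\pi^{x,a}_n(\cdot|h_n):=\pi_{n+1}(\cdot|x\,a\,h_n)$. Its total cost is at
least $v_*$, so conditioning on the first action and transition gives
\[
  v^\pi(x)=\int_{A(x)}\big[c(x,a)+Qv^{\pi^{x,a}}(x,a)\big]\,\pi_0(da|x)
  \ge Tv_*(x).
\]
So $Tv_*$ is an lsc minorant of $v$, and
\[
  v_*\ge Tv_*=c_\psi+Q_\psi v_*.
\]
Now \eqref{eq:super} gives $v_*\ge v^\psi\ge v$. Hence $v=v_*=v^\psi$ and
$Tv=c_\psi+Q_\psi v^\psi=v$, which proves \eqref{eq:oe}.

Finally, $v^\phi=v$ implies $v=c_\phi+Q_\phi v$. Conversely, this equation
implies $v\ge v^\phi$ by \eqref{eq:super}.
\end{proof}

\subsection{Hoffman--Veinott (HV) transformation}

Let $\mu$ be any continuous function satisfying \eqref{eq:mu}, and fix a
positive number $\tilde\beta\in[(K-1)/K,1)$. The HV transformation
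\cite{FH19} adjoins to $\X$ an isolated state $\tilde x$. This state is
absorbing, costs nothing, and has a single action $\tilde a$. The other states
keep their action sets, so the stationary policies of the two models can be
identified. For $(x,a)\in\Gr(A)$ and Borel $B\subseteq\X$, the new costs and
transition probabilities are
\[
  \tilde c(x,a):=\frac{c(x,a)}{\mu(x)},\qquad
  \tilde p(B|x,a):=\frac{Q(\mu\mathbf 1_B)(x,a)}{\tilde\beta\mu(x)},\qquad
  \tilde p(\{\tilde x\}|x,a):=1-\frac{Q\mu(x,a)}{\tilde\beta\mu(x)}.
\]
Let $\tilde v^\pi$ be the $\tilde\beta$-discounted cost in the new model, and
let $\tilde v$ be its infimum over all policies.

\begin{thm}[{\cite[Theorem~2]{FH18}}]\label{thm:hv}
Let Assumptions T and WC(i,ii) hold, and let $QV$ be continuous on $\Gr(A)$.
Then a continuous $\mu$ satisfying \eqref{eq:mu} exists, and for each such
$\mu$ the kernel $\tilde p$ is a weakly continuous probability kernel. If
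WC(iii) also holds, then the transformed MDP has a stationary
$\tilde\beta$-optimal policy, and $\phi\in\F$ is $\tilde\beta$-optimal if and
only if, for every $x\in\X$,
\begin{equation}\label{eq:hv}
\begin{aligned}
  \tilde v(x)&=\tilde c(x,\phi(x))
    +\tilde\beta\int_\X\tilde v(y)\,\tilde p(dy|x,\phi(x))\\
  &=\min_{a\in A(x)}\Big[\tilde c(x,a)
    +\tilde\beta\int_\X\tilde v(y)\,\tilde p(dy|x,a)\Big].
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Proposition~\ref{prp:mu} provides $\mu$. By \eqref{eq:mu},
\[
  Q\mu(x,a)\le\mu(x)-V(x)\le(1-1/K)\mu(x)\le\tilde\beta\mu(x),
\]
so $\tilde p$ is a probability kernel. If $f$ is bounded and continuous on
$\X\cup\{\tilde x\}$, then
\[
  \int f(y)\,\tilde p(dy|x,a)
  =f(\tilde x)+\frac{Q\big(\mu\,[f-f(\tilde x)]\big)(x,a)}{\tilde\beta\mu(x)}
\]
is continuous on $\Gr(A)$ by Lemma~\ref{lem:int}(ii). The only other
state-action pair, $(\tilde x,\tilde a)$, is isolated. Thus $\tilde p$ is
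weakly continuous.

If $c$ is lsc, then so is $\tilde c$. The new model, with the kernel
$\tilde\beta\tilde p$, then satisfies Assumption WC, and
Proposition~\ref{prp:opt} applies to it. Since $\tilde v(\tilde x)=0$, the
equations in that proposition are trivial at $\tilde x$ and take the form
\eqref{eq:hv} on $\X$.
\end{proof}

\begin{cor}[{\cite[Corollary~3]{FH18}}]
Let Assumptions T and WC hold, and let $QV$ be continuous on $\Gr(A)$. Then
\begin{enumerate}[(i)]
\item $v=\mu\tilde v$ on $\X$, and $v$ satisfies \eqref{eq:oe};
\item some stationary policy is total-cost optimal;
\item for $\phi\in\F$, total-cost optimality, the equation
  $v=c_\phi+Q_\phi v$, and $\tilde\beta$-optimality in the transformed MDP are
  equivalent.
\end{enumerate}
\end{cor}

\begin{proof}
For Borel $u\ge0$, we have
$\tilde\beta\int_\X(u/\mu)\,d\tilde p(\cdot|x,a)=Qu(x,a)/\mu(x)$. By
induction, the $n$th term of the series for $\tilde v^\phi$ is
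$Q_\phi^nc_\phi/\mu$ on $\X$. So $v^\phi=\mu\tilde v^\phi$ for all
$\phi\in\F$. Both models have stationary optimal policies, and therefore
$v=\mu\tilde v$. The remaining claims follow from these two identities and
Proposition~\ref{prp:opt}.
\end{proof}

\section{Average costs per unit time}\label{sec:average}

For $\ell\in\X$, let ${}_\ell q(B|x,a):=q(B\setminus\{\ell\}|x,a)$. The
operators associated with this kernel are ${}_\ell Q$ and ${}_\ell Q_\phi$.
Let $\mathbf e$ be the function identically equal to one.

\begin{asHT}
For some state $\ell$ and some $K_\ell<\infty$, the inequality
$\sum_{n=0}^\infty{}_\ell Q_\phi^n\mathbf e\le K_\ell$ holds for every
$\phi\in\F$.
\end{asHT}

When $q$ is a probability kernel, this sum is the mean time until the first
visit to $\ell$ after epoch $0$.

\begin{prp}\label{prp:ht}
Let Assumption HT hold with $\ell$ an isolated point of $\X$, and let
WC(i,ii) hold. Then there is a continuous function $\mu_\ell$ such that
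\begin{equation}\label{eq:mul}
  1\le\mu_\ell\le K_\ell,\qquad
  \mu_\ell(x)\ge1+{}_\ell Q\mu_\ell(x,a)\quad\text{for all }(x,a)\in\Gr(A).
\end{equation}
\end{prp}

\begin{proof}
The indicator of $\X\setminus\{\ell\}$ is continuous, so ${}_\ell q$ is weakly
continuous. In particular, ${}_\ell Q\mathbf e$ is continuous. Apply
Proposition~\ref{prp:mu} to ${}_\ell q$, with $V=\mathbf e$ and $K=K_\ell$.
\end{proof}

\subsection{HV-AG transformation}

Let $\mu_\ell$ be any continuous function satisfying \eqref{eq:mul}, and fix a
positive number $\bar\beta\in[(K_\ell-1)/K_\ell,1)$. The HV-AG transformation
\cite{AG,FH19} again adjoins an isolated absorbing state $\bar x$ with one
action and no cost. For $(x,a)\in\Gr(A)$ and Borel
$B\subseteq\X\setminus\{\ell\}$, it sets
\begin{align*}
  \bar c(x,a)&:=\frac{c(x,a)}{\mu_\ell(x)},&
  \bar p(\{\ell\}|x,a)&:=
    \frac{\mu_\ell(x)-1-{}_\ell Q\mu_\ell(x,a)}{\bar\beta\mu_\ell(x)},\\
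  \bar p(B|x,a)&:=\frac{Q(\mu_\ell\mathbf 1_B)(x,a)}{\bar\beta\mu_\ell(x)},&
  \bar p(\{\bar x\}|x,a)&:=1-\frac{\mu_\ell(x)-1}{\bar\beta\mu_\ell(x)}.
\end{align*}
Let $\bar v$ be the optimal $\bar\beta$-discounted cost in this model.

\begin{thm}[{\cite[Theorem~6]{FH18}}]\label{thm:ag}
Let Assumption HT hold with $\ell$ an isolated point of $\X$, and let
WC(i,ii) hold. Then a continuous $\mu_\ell$ satisfying \eqref{eq:mul} exists,
and for each such $\mu_\ell$ the kernel $\bar p$ is a weakly continuous
probability kernel. If WC(iii) also holds, then the transformed MDP has a
stationary $\bar\beta$-optimal policy, and $\phi\in\F$ is $\bar\beta$-optimal
if and only if, for every $x\in\X$,
\begin{equation}\label{eq:ag}
\begin{aligned}
  \bar v(x)&=\bar c(x,\phi(x))
    +\bar\beta\int_\X\bar v(y)\,\bar p(dy|x,\phi(x))\\
  &=\min_{a\in A(x)}\Big[\bar c(x,a)
    +\bar\beta\int_\X\bar v(y)\,\bar p(dy|x,a)\Big].
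\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Proposition~\ref{prp:ht} provides $\mu_\ell$. The kernel $\bar p$ has total
mass one. It is nonnegative by \eqref{eq:mul} and because
$1-1/\mu_\ell\le1-1/K_\ell\le\bar\beta$. If a Borel function $f$ is bounded
below and finite at $\ell$ and $\bar x$, then for $(x,a)\in\Gr(A)$,
\begin{equation}\label{eq:id}
  \int f(y)\,\bar p(dy|x,a)=f(\bar x)+
  \frac{Q\big(\mu_\ell\,[f-f(\ell)]\big)(x,a)
  +[\mu_\ell(x)-1]\,[f(\ell)-f(\bar x)]}{\bar\beta\mu_\ell(x)}.
\end{equation}
For bounded continuous $f$, the right side is continuous by WC(ii). Since
$\bar x$ is isolated, $\bar p$ is weakly continuous. Under WC(iii), the model
with costs $\bar c$ and kernel $\bar\beta\bar p$ satisfies Assumption WC.
Proposition~\ref{prp:opt} and $\bar v(\bar x)=0$ give the remaining claims.
\end{proof}

The finiteness condition in part (i) below is implicit in \cite{FH18}, since
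$h$ is undefined without it. It holds whenever $c$ is bounded.

\begin{cor}[{\cite[Corollary~7]{FH18}}]
Let Assumption HT hold with $\ell$ an isolated point of $\X$, and let
Assumption WC hold.
\begin{enumerate}[(i)]
\item If $w:=\bar v(\ell)$ is finite, then $h:=\mu_\ell\,[\bar v-w]$ satisfies
  \[
    w+h(x)=\min_{a\in A(x)}\big[c(x,a)+Qh(x,a)\big],\qquad x\in\X.
  \]
\item If $c$ is bounded and $q$ is a probability kernel, then some
  $\phi\in\F$ satisfies $w+h=c_\phi+Q_\phi h$, and every such $\phi$ is
  average-cost optimal.
\item The transformed MDP has stationary $\bar\beta$-optimal policies. Under
  the hypotheses of (ii), all of them are average-cost optimal in the original
  MDP.
\end{enumerate}
\end{cor}

\begin{proof}
If $w$ is finite, then \eqref{eq:id} with $f=\bar v$ gives
\[
  c(x,a)+Qh(x,a)=w+\mu_\ell(x)\Big[\bar c(x,a)
  +\bar\beta\int_\X\bar v(y)\,\bar p(dy|x,a)-w\Big].
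\]
Together with Theorem~\ref{thm:ag}, this proves (i). It also shows that
$\phi\in\F$ is $\bar\beta$-optimal exactly when $w+h=c_\phi+Q_\phi h$.

Under the hypotheses of (ii), $\bar v$ and $h$ are bounded Borel functions.
Summing (i) along the process gives, for every $\pi\in\Pi$,
\[
  Nw+h(x)\le\E_x^\pi\sum_{n<N}c(x_n,a_n)+\E_x^\pi h(x_N).
\]
Equality holds if $\pi$ is a stationary policy $\phi$ with
$w+h=c_\phi+Q_\phi h$. Dividing by $N$ and letting $N\to\infty$ yields
$w^\pi\ge w=w^\phi$. This proves (ii) and (iii).
\end{proof}

\section*{Appendix}

Both lemmas are standard, and neither involves transience or an infinite
horizon. For the first, compare \cite[Lemma~8.5.5]{HL}. The second is Berge's
theorem \cite{Be} together with a measurable selection.

\begin{lem}[Integration]\label{lem:int}
Let Assumption WC(ii) hold.
\begin{enumerate}[(i)]
\item If $u:\X\to[0,\infty]$ is lsc, then so is $Qu$.
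\item Let $V\ge1$ and $QV$ be finite and continuous, and let $|u|\le CV$ for a
  constant $C$. If $u$ is usc, then so is $Qu$. If $u$ is continuous, then so
  is $Qu$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $d$ be the metric on $\X$. The bounded Lipschitz functions
$u_k(y):=\inf_z[\min\{u(z),k\}+k\,d(y,z)]$ increase to $u$. By monotone
convergence, $Qu$ is the supremum of the continuous functions $Qu_k$.

(ii) Write $Qu=C\,QV-Q(CV-u)$ and apply (i) to $CV-u$. If $u$ is continuous,
do the same for $-u$.
\end{proof}

We use the following selection theorem \cite[Proposition~7.33]{BS}. Let $X$ be
metrizable, let $Y$ be compact and metrizable, and let $D\subseteq X\times Y$
be closed with nonempty sections $D_x$. If $F:D\to[-\infty,\infty]$ is lsc,
then $x\mapsto\min_{y\in D_x}F(x,y)$ is lsc, and a minimizer can be chosen as a
Borel function of $x$.

\begin{lem}[Optimization]\label{lem:sel}
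Let Assumption WC(i) hold, and let $F:\Gr(A)\to[-\infty,\infty]$ be lsc. Then
\begin{enumerate}[(i)]
\item $x\mapsto\inf_{a\in A(x)}F(x,a)$ is lsc, and there is a $\psi\in\F$ such
  that $\psi(x)$ attains the infimum for every $x$;
\item $x\mapsto\sup_{a\in A(x)}F(x,a)$ is lsc.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Embed $\A$ homeomorphically in the Hilbert cube $Y$. If
$a\in Y\setminus A(x)$, then $a$ and the compact set $A(x)$ have disjoint open
neighborhoods $O'$ and $O$ in $Y$. The open set
$\{z:A(z)\subseteq O\}\times O'$ contains $(x,a)$ and does not meet $\Gr(A)$.
Thus $\Gr(A)$ is closed in $\X\times Y$, and the selection theorem applies.

(ii) If the supremum at $x$ exceeds $t$, choose $a\in A(x)$ with $F(x,a)>t$.
There are open sets $W\ni x$ and $O\ni a$ such that $F>t$ on
$(W\times O)\cap\Gr(A)$. The supremum then exceeds $t$ throughout the open
neighborhood $\{z\in W:A(z)\cap O\ne\emptyset\}$ of $x$.
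\end{proof}

\end{document}
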